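# A Short Proof of the Super-martingale Property of Optimal Prices with Risk-Averse CVaR Social Sensors

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Consider a controller that sells a service of unknown binary quality to risk-averse social sensors, each of which has a binary private observation and learns from its predecessors. Bhatt and Krishnamurthy state that, for a TP2 observation matrix, the optimal price sequence is a super-martingale. As in their paper, a terminated service is recorded at the highest reservation price, which may be negative.

We give a short proof for every optimal stationary policy, both of their reward functions, and every Conditional Value-at-Risk (CVaR) level. The proof rests on the fact that Bayesian updates commute. It uses no value function, threshold structure or concavity. This also closes a gap, since the threshold structure used in the original proof can fail.

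## I. INTRODUCTION

Social sensors are Bayesian agents that act in sequence, each combining a private observation with the actions it has seen. A controller that sets their prices determines both its revenue and how much each action reveals. This paper concerns the trend of the optimal price over time.

[1], [2] study monopoly pricing with risk-neutral buyers, and the super-martingale property in that setting is due to them. [3] treats sensors that minimize CVaR, and its main result, Theorem 5, extends the property to every level of risk aversion. The argument there has three stages:

- i.) Bellman's equation reduces the choice to three prices.
- ii.) Monotonicity and convexity of the value function are used to derive a threshold policy.
- iii.) Concavity of the high price and Jensen's inequality are applied region by region.

[4] likewise combines a threshold policy with Jensen's inequality in a related incentive problem.

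[5] shows that, under likelihood-ratio ordering, a pessimistic Bayesian expects new evidence to lower an optimist's posterior mean. For two states, it notes that this is equivalent to a result of [6]. Our one-step inequality is an instance of that principle, and we prove it directly. Combining iterated expectations with positive dependence to obtain a price trend is also familiar from sequential auctions [7].

This paper makes two contributions:

1. We prove Theorem 5 of [3] without any of the three stages. The current high price and the expected next high price turn out to be averages of the *same two numbers*, so it is enough to compare the weights.
2. We make the scope of the theorem precise. It holds even where the threshold policy of [3] is not optimal, and it does depend on how [3] records a terminated service.

### Organization and Main Results

Sec. II sets out the model. Sec. III gives the one property of optimal policies that is needed. Sec. IV states the main result, Theorem 2. Its full proof is the first part of the Appendix. The second part treats a corollary and two examples, none of which the main proof uses.

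## II. CVaR SOCIAL LEARNING MODEL AND CONTROLLER OBJECTIVE

The model is that of [3]. The quality $x\in\{1,2\}$ (low, high) is drawn once from a prior $\pi_0$. Sensor $k=1,2,\dots$ is offered a price $u_k\in[0,1]$ and either utilizes the service ($a_k=2$) or declines ($a_k=1$). Let $\mathcal F_k$ be generated by $(u_1,a_1,\dots,u_k,a_k)$. The public belief is $\pi_k(i)=\mathbb P(x=i\mid\mathcal F_k)$.

### A. Social Learning and Pricing Protocol

1\. *Private observation.* Given $x$, the observations $y_k\in\{1,2\}$ are independent, with $B_{ij}=\mathbb P(y_k=j\mid x=i)$. Since $\det B=B_{22}-B_{12}$, the probability of $y=2$ at belief $\pi$ is

$$\sigma(\pi)=B_{12}+\pi(2)\det B. \tag{1}$$

2\. *Private belief.* With $B_y=\operatorname{diag}(B_{1y},B_{2y})$, observation $y$ turns $\pi$ into

$$\eta^y(\pi)=\frac{B_y\pi}{\mathbf 1'B_y\pi}. \tag{2}$$

We set $\eta^y(\pi)=\pi$ if the denominator vanishes.

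3\. *Action.* Declining costs $0$. Utilizing at price $u$ costs $u$ if $x=1$ and $u-1$ if $x=2$. The sensor minimizes $\mathrm{CVaR}_\alpha$, the mean of the worst $\alpha$-fraction of its cost, where $\alpha\in(0,1]$. At private belief $\eta$, the CVaR of utilizing is

$$u-1+\min\{1,\eta(1)/\alpha\}=u-\max\{0,w(\eta)\},\qquad w(\eta):=1-\frac{\eta(1)}{\alpha}.$$

With ties resolved as in [3], the sensor therefore utilizes exactly when $u\le w(\eta)$. The two reservation prices at public belief $\pi$ are

$$u^L(\pi)=w(\eta^1(\pi)),\qquad u^H(\pi)=w(\eta^2(\pi)).$$

Both are at most $1$.

4\. *Reward.* The service costs the controller $\beta\in(0,1)$. There are two cases:

- *Self-interested:* $r_k=(u_k-\beta)\,\mathcal I(a_k=2)$.
- *Altruistic:* $r_k=(u_k-\beta)\,\mathcal I\big(u^L(\pi_{k-1})<u_k\le u^H(\pi_{k-1})\big)$. The controller is paid when its price makes the action reproduce the observation.

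### B. Controller Objective

A stationary policy $\mu$ sets $u_k=\mu(\pi_{k-1})$ and earns

$$J_\mu(\pi)=\mathbb E_\mu\Big[\sum_{k\ge1}\rho^{k-1}r_k\ \Big|\ \pi_0=\pi\Big],\qquad \rho\in[0,1).$$

A stationary policy $\mu^*$ is *optimal* if it maximizes $J_\mu(\pi)$ for every $\pi$.¹

## III. STRUCTURE OF OPTIMAL PRICING POLICY

*Assumption.*

(A1) $B$ is TP2, that is, $\det B\ge0$.

By (2), whenever the denominators are nonzero,

$$\eta^2(2)-\pi(2)=\frac{\pi(1)\pi(2)\det B}{\sigma(\pi)},\qquad \pi(2)-\eta^1(2)=\frac{\pi(1)\pi(2)\det B}{1-\sigma(\pi)}.$$

Under (A1) we thus have $\eta^1(2)\le\pi(2)\le\eta^2(2)$. Together with (1), this gives

$$u^L(\pi)\le u^H(\pi),\qquad \sigma(\pi)\le\sigma(\eta^2(\pi)). \tag{3}$$

Both inequalities are strict if $\det B>0$ and $0<\pi(2)<1$. Otherwise both are equalities.

A policy $\mu$ divides the beliefs into three regions.

| Region | Price at $\pi$ | Action | Next public belief |
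|---|---|---|---|
| Herding | $\mu(\pi)\le u^L(\pi)$ | $a=2$ | $\pi$ |
| Social learning | $u^L(\pi)<\mu(\pi)\le u^H(\pi)$ | $a=y$ | $\eta^y(\pi)$ |
| Cut-off | $\mu(\pi)>u^H(\pi)$ | $a=1$ | $\pi$ |

At a social learning belief, necessarily $\det B>0$ and $0<\pi(2)<1$. In particular, $0<\sigma(\pi)<1$ there.

**Theorem 1.** *Under (A1), for either reward, an optimal stationary policy charges $\mu^*(\pi)=u^H(\pi)$ throughout its social learning region.*

*Discussion.* Theorem 1 says nothing about where the regions lie, and we shall not need to know. Theorem 4 of [3] asserts that a self-interested controller herds exactly on an interval $\pi(2)\in[\pi^{**},1]$. However, [2] found in the risk-neutral model that learning can stop at intermediate and at extreme beliefs while continuing in between. The following instance of that phenomenon is verified in the Appendix.

**Example 1.** Take the self-interested reward, $\alpha=1$, $B_{11}=B_{22}=3/5$, $\rho=0.99$, and $\beta>0$ sufficiently small. Every optimal policy herds at some $\pi(2)<1/2$, but none herds at $\pi(2)=1/2$.

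## IV. PROPERTIES OF THE OPTIMAL PRICE SEQUENCE

All cut-off prices have the same effect, so a convention is needed to assign one to a terminated service. [3] uses $u^H(\pi)+\epsilon$ and proves its theorem for $\epsilon\to0$. The resulting price sequence is

$$\bar u_k=\min\{\mu^*(\pi_{k-1}),\,u^H(\pi_{k-1})\}. \tag{4}$$

It equals the posted price whenever a sale is possible. Note that $\bar u_k$ is bounded and $\mathcal F_{k-1}$-measurable.

**Theorem 2.** *Assume (A1). For either reward, any $\alpha\in(0,1]$, $\beta\in(0,1)$, $\rho\in[0,1)$, any prior, and any optimal stationary policy, the price sequence (4) is a super-martingale:*

$$\mathbb E[\bar u_{k+1}\mid\mathcal F_{k-1}]\le\bar u_k,\qquad k\ge1.$$

*Discussion.* Once learning stops, the price is constant. While learning continues, the price is the valuation of a sensor that has seen one high observation. By that sensor's own forecast, the high price will stay the same on average. But it considers good news more likely than the public does, so by the public's forecast the high price falls. Risk aversion enters only through the slope of the affine function $w$.

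The limit in $\epsilon$ can also be dispensed with.

**Corollary 3.** *Under the hypotheses of Theorem 2 there is an $\epsilon_0>0$, independent of the prior, with the following property. For $0<\epsilon\le\epsilon_0$, the sequence remains a super-martingale when cut-offs are recorded at $u^H+\epsilon$.*

For $\alpha<1$, the value $u^H$ recorded at a cut-off can be negative, both here and in [3]. It is then a nominal price at which nothing is traded. This feature of the statement cannot be removed.

**Example 2.** Take either reward, $\alpha=1/2$, $B_{11}=B_{22}=3/4$, $\beta=1/10$, $\rho=0$ and $\pi_0(2)=1/3$. If cut-offs are recorded at any prices in $[0,1]$, the expected second price exceeds the first.

## APPENDIX

### A. The Main Result

**Lemma 4.** *Let $\det B>0$ and $0<\pi(2)<1$, and write $\eta^y=\eta^y(\pi)$. Then*

$$\sigma(\pi)\,u^H(\eta^2)+(1-\sigma(\pi))\,u^H(\eta^1)\le u^H(\pi). \tag{5}$$

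*Proof.* If $B_{12}=0$, then $u^H(\pi)=1$ and (5) is immediate. Let $B_{12}>0$ and put $\xi=\eta^2$.

The diagonal matrices $B_1,B_2$ commute, and $B_1B_2\pi\ne0$ because its first entry is $B_{11}B_{12}\pi(1)>0$. So the two observations give the same posterior in either order, which means $u^H(\eta^1)=u^L(\xi)$. The left side of (5) is therefore

$$\sigma(\pi)\,u^H(\xi)+(1-\sigma(\pi))\,u^L(\xi).$$

By (2), $\xi=\sigma(\xi)\eta^2(\xi)+(1-\sigma(\xi))\eta^1(\xi)$. Since $w$ is affine, the right side of (5) is

$$w(\xi)=\sigma(\xi)\,u^H(\xi)+(1-\sigma(\xi))\,u^L(\xi).$$

The right side thus exceeds the left by

$$\delta(\pi)=\big(\sigma(\xi)-\sigma(\pi)\big)\big(u^H(\xi)-u^L(\xi)\big), \tag{6}$$

and both factors are nonnegative by (3). ∎

***Proof of Theorem 1.*** Suppose $u^L(\pi)<\mu^*(\pi)<u^H(\pi)$. Raise the price at this one belief to $u^H(\pi)$. Every sensor acts as before, so the beliefs are unchanged and no reward decreases. Starting from $\pi$, the first reward strictly increases with probability at least $\sigma(\pi)>0$. This contradicts optimality. ∎

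***Proof of Theorem 2.*** Condition on $\mathcal F_{k-1}$ and let $\pi=\pi_{k-1}$.

i.) If $\pi$ is a herding or cut-off belief, then $\pi_k=\pi$, so $\bar u_{k+1}=\bar u_k$.

ii.) If $\pi$ is a social learning belief, then $\pi_k=\eta^{y_k}(\pi)$. By (4), Lemma 4 and Theorem 1, in that order,

$$\mathbb E[\bar u_{k+1}\mid\mathcal F_{k-1}]\le\mathbb E[u^H(\pi_k)\mid\mathcal F_{k-1}]\le u^H(\pi)=\bar u_k.\qquad∎$$

### B. The Corollary and the Examples

***Proof of Corollary 3.*** Only case ii.) above needs attention, so assume $\det B>0$.

If $B_{12}=0$, the price at every social learning belief is $1$. A cut-off can occur only at $\pi(2)=0$, where $u^H\le0$. Hence $\epsilon_0=1$ works.

Let $B_{12}>0$. For a social learning belief $\pi$, let $c(\pi)$ be the probability that the next belief is a cut-off belief. The expected change in price is now at most $\epsilon c(\pi)-\delta(\pi)$, so it suffices to show that $c/\delta$ is bounded on the social learning region. By (3) and (6), $\delta$ is continuous and positive for $0<\pi(2)<1$. Only the two endpoints remain.

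The policy that charges $u^H$ when $u^H>\beta$, and $1$ otherwise, never earns a negative reward. Hence $J_{\mu^*}\ge0$. Moreover, $J_{\mu^*}(\pi)>0$ whenever $0<\pi(2)<1$ and $u^H(\pi)>\beta$. Such a $\pi$ is not a cut-off belief, because a cut-off earns $0$.

i.) *Near $\pi(2)=0$.* Choose $n\ge1$ with $\rho^n/(1-\rho)<\beta B_{12}/2$. We have $u^H(\pi)\le\eta^2(2)\le\pi(2)/B_{12}$, and each step multiplies $\pi(2)$ by at most $1/B_{12}$. So if $\pi(2)\le\beta B_{12}^n/2$, then $u^H\le\beta/2$ for the first $n$ sensors, and the first $n$ rewards are nonpositive. If $\pi$ were a social learning belief, the first reward would have mean at most $-\beta B_{12}/2$. The rewards after time $n$ contribute at most $\rho^n/(1-\rho)$, giving $J_{\mu^*}(\pi)<0$. Hence there are no social learning beliefs near $0$.

ii.) *Near $\pi(2)=1$.* Here $0<\eta^2(2)<1$ and $u^H(\eta^2)\to1>\beta$, so $\eta^2$ is not a cut-off belief. If $B_{21}>0$, the same holds for $\eta^1$, and $c(\pi)=0$. If $B_{21}=0$, then $c(\pi)\le1-\sigma(\pi)\le\pi(1)$, while (6) gives $\delta(\pi)/\pi(1)\to(\det B)^2/\alpha>0$. In both cases $c/\delta$ is bounded near $1$. ∎

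***Verification of Example 1.*** Write $p=\pi(2)$ and $p'=\eta^y(2)$, so that $\mathbb Ep'=p$. Here

$$u^L(p)=\frac{2p}{3-p},\qquad \sigma(p)\,u^H(p)=\frac{3p}{5}.$$

First set $\beta=0$, and multiply all payoffs by $1-\rho$. Let $W(p)$ be the supremum of these payoffs over stationary policies. The expected reward at belief $p$ is at most $p$, and beliefs have constant mean, so $0\le W(p)\le p$.

A policy that herds at $p$ earns at most $u^L(p)$, and one that cuts off earns $0$. A policy that learns at $p$ earns at most

$$G(p)=(1-\rho)\tfrac35p+\rho\,\mathbb EW(p').$$

Let $\Lambda=\limsup_{p\downarrow0}W(p)/p\le1$. Both values of $p'$ tend to $0$ with $p$, so

$$\limsup_{p\downarrow0}G(p)/p\le(1-\rho)\tfrac35+\rho\Lambda.$$

Hence $\Lambda\le\max\{\tfrac23,(1-\rho)\tfrac35+\rho\Lambda\}$, which forces $\Lambda\le\frac23$. It follows that $\limsup G(p)/p<\frac23=\lim u^L(p)/p$. So $0\le G(p_1)<u^L(p_1)$ for some $p_1\in(0,\frac12)$, and herding at $p_1$ is strictly better than any alternative.

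At $p=\frac12$, herding earns at most $\frac25$. Charging $u^H$ at $\frac12$ and $u^L$ at every other belief earns

$$\frac1{100}\cdot\frac3{10}+\frac{99}{100}\cdot\frac12\Big(\frac12+\frac4{13}\Big)>0.402>\frac25.$$

A cost $\beta>0$ lowers each normalized payoff by an amount in $[0,\beta]$. Both strict comparisons therefore persist for small $\beta$. ∎

***Verification of Example 2.*** At $\pi_0(2)=\frac13$ we have $u^L<0$ and $u^H=\frac15>\beta$. Since $\rho=0$, the optimal first price is $\frac15$.

With probability $\sigma(\pi_0)=\frac5{12}$, the belief moves to $\pi_1(2)=\frac35$. There $u^L<0$ and $u^H=\frac7{11}$, so the optimal price is $\frac7{11}$. If the price in the other event is nonnegative, the expected second price is at least $\frac5{12}\cdot\frac7{11}=\frac{35}{132}>\frac15$. ∎

---

¹ An optimal policy exists. Under (A1), prices within each of the three ranges of Sec. III give the same transition, and the highest price in the range is best. The problem thus has finitely many actions at each belief and bounded rewards, and such discounted problems have optimal stationary policies [8]. Our proofs apply to any optimal $\mu^*$.
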